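# Sample Complexity of Input-Convex Neural Networks: Input Precision Takes the Place of Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies the statistical capacity of input-convex neural networks (ICNNs), that is, networks whose non-negative hidden weights make the output convex in the input. Experiments suggest that this constraint curbs overfitting. Yet the norm-free guarantee available for ICNNs is the one for unconstrained networks, $O(PL\log P)$ for $P$ parameters and $L$ layers. We determine when the constraint helps. With exact inputs it essentially does not: ReLU ICNNs of width $w$ have VC dimension $\Omega(PL\log w)$, even on the plane. With an input margin or input noise of size $\eta$, the capacity of every ICNN architecture falls to $O(P\log(P/\eta))$. This bound has no depth factor, places no restriction on the size of the weights, and covers the usual convex activations. We prove that it is tight, and that it fails without the sign constraint.

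## 1 Introduction

An input-convex neural network (ICNN) is a feedforward network with a convex non-decreasing activation and non-negative weights between hidden units [1]. ICNNs are a standard way to learn convex functions, with applications in optimal transport [2] and control [3]. Their expressive power has recently received much attention; see [4], [5].

Less is known about how they generalize. Sivaprasad *et al.* [6] observed that convex networks overfit much less than their unconstrained counterparts, and attributed this to self-regularization. Does the convexity constraint provably reduce the number of examples that a deep network needs?

To our knowledge, the best answers so far are inherited from unconstrained networks. A ReLU network with $P$ parameters and $L$ layers has VC dimension $O(PL\log P)$, and the factor $L$ is necessary for unconstrained weights [7]. Margin bounds such as [8] involve a product of layer norms, which can be exponential in $L$. Neither result uses convexity. On the other hand, the lower bound in [7] relies on negative weights, so it says nothing about ICNNs.

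We answer the question through three results.

1. ReLU ICNNs of width $w$ have VC dimension $\Omega(PL\log w)$ in every input dimension $d\ge2$. For exact inputs, the depth factor therefore remains.
2. The decision regions of any ICNN architecture can be described to accuracy $\eta$ with $O(P\log(P/\eta))$ bits, whatever the depth and the weights. This yields generalization bounds under an input margin or input noise, and an entropy bound for regression.
3. At margin $\eta\le P^{-C}$, the capacity of ReLU ICNNs is $\Theta(P\min\{\log(1/\eta),L\log w\})$ whenever $P$ is polynomial in $w$. Without the sign constraint, the same architecture has capacity $\Omega(PL\log w)$ already at margin $P^{-C}$, provided that $d\le w$.

Several earlier ideas enter our proofs. Writing an ICNN as a convex program goes back to [1], and [4] connects this to extended formulations. Rescaling and rounding an extended formulation in order to count polytopes is due to Rothvoß [9]. His rounded system is dense, which here would cost a factor of $L$ in the number of coefficients. Our main new step is a well-conditioned rescaling that preserves the wiring between hidden units. We then repair rounding errors by mixing with an interior point, as in Robinson's error bound [10].

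Our lower bound follows the bit-extraction scheme of [7]. Its folding step is a sign-constrained relative of the constructions in [11], [12]. Convex classes whose VC dimension far exceeds their parameter count also arise from polytopes with few vertices [13], [14], but those results do not concern networks.

## 2 Background

### 2.1 Notation

We write $\|\cdot\|$ for the Euclidean or spectral norm, and $B$ for the closed Euclidean unit ball of the ambient space. Sums of sets are Minkowski sums. Also, $[n]=\{1,\dots,n\}$, $[t]_+=\max\{t,0\}$, and $\log$ has base 2. The letters $c,C$ denote positive constants that depend at most on the activation and may change from line to line.

### 2.2 Problem Setup

An *architecture* consists of an input dimension $d$, a number $U\ge1$ of hidden units, and parent sets $I_i\subseteq[i-1]$ for $i\in[U+1]$. An ICNN with this architecture computes

$$
\begin{aligned}
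z_i(\mathbf x)&=\sigma\Big(\sum_{j\in I_i}\alpha_{ij}z_j(\mathbf x)+\mathbf a_i^T\mathbf x+b_i\Big),\qquad i\in[U],\\
f(\mathbf x)&=\sum_{j\in I_{U+1}}\alpha_{U+1,j}z_j(\mathbf x)+\mathbf a_{U+1}^T\mathbf x+b_{U+1},
\end{aligned}
\tag{1}
$$

where $\alpha_{ij}\ge0$, and $\mathbf a_i\in\mathbb R^d$ and $b_i\in\mathbb R$ are arbitrary. As in [1], every unit is connected to the input. The number of parameters is

$$P=\sum_{i=1}^{U+1}(|I_i|+d+1).$$

The *layered architecture* $(d,w,L)$ has $L$ hidden layers of $w$ units. The parents of a unit, or of the output, are the units of the preceding layer. For $L\ge2$ it has $P=\Theta(Lw(w+d))$.

**Assumption 1.** The activation $\sigma:\mathbb R\to\mathbb R$ is convex and non-decreasing, and its graph is first-order definable in $(\mathbb R,+,\cdot,<,\exp)$.

ReLU, leaky ReLU, squared ReLU, the standard ELU and softplus all qualify. Under Assumption 1, which we make throughout, each $z_i$ and $f$ are convex. The network predicts $-1$ on the closed convex set

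$$K_f=\{\mathbf x\in\mathbb R^d: f(\mathbf x)\le0\}$$

and $+1$ elsewhere. Data points lie in $B$.

**Definition 1.** A network classifies $(\mathbf x,y)$ with margin $\eta\ge0$ if it predicts $y$ everywhere on $\mathbf x+\eta B$.

**Definition 2.** The capacity $\mathrm{cap}_\eta$ of an architecture is the largest size of a subset of $B$ every labeling of which is classified with margin $\eta$ by some ICNN with that architecture.

Thus $\mathrm{cap}_0$ is the VC dimension. The margin is measured in the input space, so it does not presuppose any normalization of the weights.

### 2.3 Unconstrained Networks

Our benchmark is the following result, which allows weights of both signs and skip connections.

**Fact 1** ([7])**.** *A ReLU architecture with $P$ parameters, $U$ units and $L$ layers has VC dimension $O(P\min\{L\log P,\,U\})$.*

## 3 ICNNs in the Noiseless Case

Deep networks attain large VC dimension by storing many labels in one weight and reading them out through repeated folding. A convex function cannot oscillate along a line, so this mechanism appears to be unavailable to ICNNs. It can, however, oscillate along a parabola. Represent $r\in[0,1]$ by the pair

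$$u(r)=1-r^2,\qquad v(r)=1-(1-r)^2 .$$

**Lemma 1.** *Let $r,\mu\in[0,1]$, let $q\ge2$ be an integer, and put $r^+=\operatorname{dist}(qr,2\mathbb Z)$. Then*

$$-(r-\mu)^2=(1-\mu)u(r)+\mu v(r)-1+\mu(1-\mu).\tag{2}$$

*Moreover, with $g_k=[1-q^2(r-k/q)^2]_+$ for $k=0,\dots,q$,*

$$u(r^+)=\sum_{k\text{ even}}g_k,\qquad v(r^+)=\sum_{k\text{ odd}}g_k.\tag{3}$$

Appendix A verifies these identities. The coefficients of $u$, $v$ and $g_k$ are all non-negative. Hence one ICNN layer performs a $q$-fold folding of $r$, and its output can be folded again.

**Theorem 1.** *For the layered ReLU architecture with $d\ge2$, $w\ge32$ and $L\ge160$,*

$$\mathrm{cap}_0\ge c\,PL\log w .$$

The construction is in Appendix B. By Fact 1, the bound is tight when $P$ is polynomial in $w$. It is also tight when $w$ is constant, and gives VC dimension $\Theta(P^2)$ if $d$ is constant too. In these cases the sign constraint changes the VC dimension by at most a constant factor. The condition $d\ge2$ is necessary, since convex subsets of the line have VC dimension two.

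## 4 ICNNs in the Noisy Case

The networks of Theorem 1 need exponentially precise inputs. We now show that no ICNN can avoid this.

### 4.1 A Depth-Free Description of the Decision Region

If we round the weights in (1) and evaluate the network, errors may grow at every layer. We instead work with the following inequalities in the variables $(\mathbf x,\mathbf z)$:

$$
\begin{aligned}
z_i&\ge\sigma\Big(\sum_{j\in I_i}\alpha_{ij}z_j+\mathbf a_i^T\mathbf x+b_i\Big),\qquad i\in[U],\\
0&\ge\sum_{j\in I_{U+1}}\alpha_{U+1,j}z_j+\mathbf a_{U+1}^T\mathbf x+b_{U+1}.
\end{aligned}
\tag{4}
$$

Each inequality defines a convex set. By induction and monotonicity, every solution satisfies $z_i\ge z_i(\mathbf x)$. Consequently, (4) has a solution $\mathbf z$ if and only if $\mathbf x\in K_f$. The advantage of (4) is that errors in all the inequalities can be repaired at once.

**Observation 1.** *Suppose that the closed convex sets $\mathcal C_1,\mathcal C_2,\dots$ all contain the ball $\boldsymbol\omega^\circ+\rho B$. If $\operatorname{dist}(\boldsymbol\omega,\mathcal C_i)\le\epsilon$ for all $i$, where $0<\epsilon\le\rho$, then $(1-\theta)\boldsymbol\omega+\theta\boldsymbol\omega^\circ\in\bigcap_i\mathcal C_i$ for $\theta=\epsilon/\rho$.*

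Indeed, write $\boldsymbol\omega=\mathbf c+\mathbf e$ with $\mathbf c\in\mathcal C_i$ and $\|\mathbf e\|\le\epsilon$. The new point is a convex combination of $\mathbf c$ and $\boldsymbol\omega^\circ+(1-\theta)\mathbf e/\theta$, and the latter lies in the ball.

We therefore need coordinates in which the relevant solutions of (4) are bounded and the solution set contains a large ball. The change of coordinates must not mix different hidden units, or the number of coefficients would grow.

**Lemma 2.** *Let $g$ be an ICNN with input $\boldsymbol\xi\in\mathbb R^m$ and $U$ hidden units. Suppose that $g\le0$ on a compact convex set $\Omega$ with $m^{-1}B\subseteq\Omega\subseteq B$. There are affine functions $t_i$ and numbers $\nu_i\ge0$ such that, after the substitution*

$$z_i=t_i(\boldsymbol\xi)+\nu_i\zeta_i,\qquad i\in[U],\tag{5}$$

*the system (4) for $g$ has the following properties.*

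1. *Every $\boldsymbol\xi\in\Omega$ extends to a solution $(\boldsymbol\xi,\boldsymbol\zeta)$ with $\boldsymbol\zeta\in[0,1]^U$.*
2. *The solution set contains a ball of radius $1/(16m^2U)$ centered at a point $(\mathbf 0,\boldsymbol\zeta^\circ)$.*

Lemma 2 is proved in Appendix C. The radius is inverse polynomial regardless of the depth and the weights. It remains to discretize each inequality separately.

**Lemma 3.** *Fix $R\ge1$, $\epsilon\in(0,1]$, and $p\ge2$ of the coordinates of a Euclidean space. There is a family of at most $(2pR/\epsilon)^{Cp}$ sets with the following property. Let $\Psi$ be an affine map into $\mathbb R^2$ that depends only on the fixed coordinates. Let $\mathcal C=\Psi^{-1}(E)$, where $E$ is the epigraph of $\sigma$ or a closed half-plane. Then some member $\widehat{\mathcal C}$ of the family satisfies*

$$\mathcal C\cap RB\subseteq\widehat{\mathcal C}\subseteq\mathcal C+\epsilon B .$$

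See Appendix D for the proof. In Appendix E we combine the two lemmas with Observation 1 to obtain our main result.

**Theorem 2.** *For every architecture and every $\eta\in(0,1]$, there is a family $\mathcal G$ of subsets of $\mathbb R^d$ with*

$$\log|\mathcal G|\le H_\eta:=CP\log(2P/\eta)$$

*such that, for every ICNN $f$ with this architecture, some $G\in\mathcal G$ satisfies*

$$K_f\cap2B\subseteq G\subseteq K_f+\eta B.\tag{6}$$

*In particular, $\mathrm{cap}_\eta\le H_\eta$.*

### 4.2 Generalization Bounds

Consider $n$ independent examples from a distribution on $B\times\{\pm1\}$. Let $\mathrm{err}(f)$ be the probability of a wrong prediction. Let $\widehat{\mathrm{err}}_\eta(f)$ be the fraction of examples not classified with margin $\eta$.

**Corollary 1.** *Fix an architecture and $\eta\in(0,1]$. Each of the following holds with probability at least $1-\delta$, simultaneously for all ICNNs $f$ with that architecture.*

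1. $\mathrm{err}(f)\le\widehat{\mathrm{err}}_\eta(f)+\sqrt{(H_\eta+\log(1/\delta))/(2n)}$.
2. *If $\widehat{\mathrm{err}}_\eta(f)=0$, then $\mathrm{err}(f)\le(H_\eta+\log(1/\delta))/n$.*
3. *Suppose that the input is $\mathbf x=\bar{\mathbf x}+\mathbf e$, where $\mathbf e$ is uniform on $\eta B$ and independent of $\bar{\mathbf x}$. Then, with no margin condition,*
$$|\mathrm{err}(f)-\widehat{\mathrm{err}}_0(f)|\le C\sqrt{\frac{P\log(2Pn/\eta)+\log(1/\delta)}{n}} .$$

For real-valued prediction, bounded outputs are enough.

**Corollary 2.** *Fix an architecture and $\epsilon\in(0,1]$. The ICNNs with $|f|\le1$ on $2B$ have an $\epsilon$-cover, in the supremum norm on $B$, of cardinality at most $(2P/\epsilon)^{CP}$.*

Both corollaries are derived in Appendix F.

### 4.3 Tightness and the Role of the Sign Constraint

The next theorem, proved in Appendix G, joins the noiseless and noisy cases.

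**Theorem 3.** *There is an absolute constant $C_0$ such that the following holds for the layered ReLU architecture with $d\ge2$, $w\ge32$ and $L\ge160$. If $0<\eta\le P^{-C_0}$, then*

$$cP\min\Big\{\log\frac1\eta,\ L\log w\Big\}\le\mathrm{cap}_\eta\le CP\min\Big\{\log\frac1\eta,\ L\log P,\ Lw\Big\}.\tag{7}$$

*If $d\le w$ and the constraints $\alpha_{ij}\ge0$ are dropped, the capacity at every such margin is at least $cPL\log w$.*

For example, take $d=2$, $w=32$ and $\eta=P^{-C_0}$. The capacity is $\Theta(P\log P)$ with the sign constraint and $\Theta(P^2)$ without it. At $\eta=0$, both are $\Theta(P^2)$.

**Remark 1.** In the setting of Theorem 3, let $w^{-L}\le\eta\le P^{-C_0}$. Consider distributions that some ICNN classifies with margin $\eta$ almost surely. For $\epsilon,\delta\le1/100$, the number of examples needed to reach error $\epsilon$ with confidence $1-\delta$ is

$$\Theta\Big(\frac{P\log(1/\eta)+\log(1/\delta)}{\epsilon}\Big).$$

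The upper bound is part 2 of Corollary 1. For the lower bound, learning all labelings of $N\ge2$ points requires $\Omega((N+\log(1/\delta))/\epsilon)$ examples [15], and we apply this with $N=\mathrm{cap}_\eta$.

**Remark 2.** The two sides of (7) match if $\eta\ge w^{-L}$, if $P$ is polynomial in $w$, or if $w$ is constant. Otherwise they differ by a factor $O(\log P/\log w)$, which we do not remove. A similar logarithmic gap appears in [7]. Also, $P$ counts the input connections of every unit, even if they are set to zero. For layered networks with $d\le w$, this affects only constants.

## 5 Conclusion

We have determined how the convexity constraint affects the capacity of deep networks. With exact inputs, an ICNN can store a number of labels per parameter that grows linearly with depth, as an unconstrained network can. At input precision $\eta$, it can store only $O(\log(P/\eta))$ labels per parameter, and this is tight. Convexity therefore acts as a regularizer once the data have an inverse-polynomial margin or noise level.

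## Appendix

### A. Proof of Lemma 1

Identity (2) follows from $(1-\mu)r^2+\mu(1-r)^2=(r-\mu)^2+\mu(1-\mu)$.

For (3), choose $k\in\{0,\dots,q-1\}$ with $qr\in[k,k+1]$. Since $g_j=[1-(qr-j)^2]_+$, only $g_k$ and $g_{k+1}$ can be nonzero. The even one of $k,k+1$ is at distance $r^+$ from $qr$, and the odd one is at distance $1-r^+$. This gives (3). ∎

### B. Proof of Theorem 1

Let $q=2^h$ be the largest power of two with $q\le w/16$. Put $D=\lfloor L/4\rfloor$ and $J=\max\{q,d-2\}$, so that $JqD\ge cP$. For any $S\in[D]$, we shatter $JqD\cdot Sh$ points. Taking $S=D$ then proves the theorem.

Call a quantity *available* after a layer if, on the data points, it equals a non-negative combination of that layer's outputs plus an affine function of $\mathbf x$. A unit in the next layer can compute its positive part. In particular, a non-negative available quantity can be *carried* forward with one unit per layer.

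Say that $r$ is *encoded* if $u(r)$ and $v(r)$ are available. By Lemma 1, $-(r-\mu)^2$ is then available for every $\mu\in[0,1]$, and $q+1$ units in the next layer encode $r^+$.

*Step 1: The data points.* Index the points by

$$\mathbf p=(p_1,p_2,p_3,p_4)\in[J]\times[q]\times[D]\times[Sh].$$

By Bertrand's postulate, there are distinct primes $m_1,\dots,m_4\in(2Lw,32Lw]$. Let $M$ be their product. By the Chinese remainder theorem, some integer $\tau\in[0,M)$ satisfies $\tau\equiv p_k\pmod{m_k}$ for all $k$. With $t=\tau/M$, define

$$\mathbf x(\mathbf p)=\tfrac12(t,\ t^2,\ \mathbf e)\in B.$$

Here $\mathbf e\in\mathbb R^{d-2}$ is the $p_1$th unit vector if $J>q$, and is zero otherwise.

*Step 2: Recovering the index.* Let $s_0=\lceil\log_qM\rceil$. Since $w<32q$, we have $s_0\le45+4\log L$.

For each $k$, the number $2\tau/(m_kq^{s_0})$ lies in $[0,1]$ and is a fixed multiple of $t$. It is therefore encoded by affine functions of $\mathbf x$. Fold it $s_0$ times. Because

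$$\operatorname{dist}(q\operatorname{dist}(a,2\mathbb Z),2\mathbb Z)=\operatorname{dist}(qa,2\mathbb Z)\quad\text{for all real }a,$$

this encodes $\operatorname{dist}(2\tau/m_k,2\mathbb Z)$. That number equals $2p_k/m_k$ for $k=2,3,4$, and also for $k=1$ when $J=q$. We use only these cases.

Carry these encodings through the later layers, using eight units per layer. By (2), with $\mu=2j/m_k$ and a scaling by $m_k^2/4$, the quantities

$$\pi_{k,j}=-(p_k-j)^2$$

are then available for every $j$ in the range of $p_k$. They equal $0$ if $p_k=j$, and are at most $-1$ otherwise.

*Step 3: Retrieving a stored number.* Let $\chi_j$ be the indicator of $p_1=j$. If $J>q$, then $\chi_j=2x_{j+2}$. If $J=q$, we compute $\chi_j=[1+\pi_{1,j}]_+$ in each layer of this step.

Let $\vartheta_{j,i,\ell}\in[0,1]$ be numbers chosen in Step 4. For $\ell\in[D]$, place in layer $s_0+1+\ell$ the units

$$\Big[\sum_{j\in[J]}u(\vartheta_{j,i,\ell})\chi_j+\pi_{2,i}+\pi_{3,\ell}\Big]_+,\qquad i\in[q],\tag{8}$$

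and the same units with $v$ in place of $u$. Since $0\le u\le1$, the weights are admissible. The unit (8) equals $u(\vartheta_{p_1,i,\ell})$ if $(p_2,p_3)=(i,\ell)$, and is zero otherwise. The same holds for $v$. Carrying the two running sums, we encode $r_0=\vartheta_{p_1,p_2,p_3}$ after layer $s_0+D+1$.

*Step 4: Choosing the stored numbers.* Fix a labeling and a triple $(p_1,p_2,p_3)$. For $s\in[S]$, define $k_s\in\{0,\dots,q-1\}$ as follows: its $b$th bit, $b\in[h]$, is one exactly when the point with $p_4=(s-1)h+b$ has label $+1$.

Set $r_S=1/2$ and, going backwards,

$$qr_{s-1}=\begin{cases}k_s+r_s,&k_s\text{ even},\\ k_s+1-r_s,&k_s\text{ odd}.\end{cases}$$

Store $\vartheta_{p_1,p_2,p_3}=r_0$. Then $r_s=r_{s-1}^+$. Each backward step reduces $\min\{r_s,1-r_s\}$ by a factor of at most $q$, so

$$q^{-S}/4\le r_s(1-r_s)\le1/4.\tag{9}$$

*Step 5: Reading a label.* Use the next $S$ layers to encode $r_1,\dots,r_S$. In the $s$th of these layers, also compute

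$$\kappa_{s,k}=\Big[\tfrac14-q^2\Big(r_{s-1}-\tfrac{k+1/2}{q}\Big)^2\Big]_+,\qquad k=0,\dots,q-1.$$

This equals $r_s(1-r_s)$ if $k=k_s$, and is zero otherwise. One layer later, compute

$$o_{s,b}=\Big[\sum_{k:\ \text{bit }b\text{ of }k\text{ is }1}\kappa_{s,k}+\pi_{4,(s-1)h+b}\Big]_+,\qquad b\in[h].$$

Carry the running sum to the output and set $f=\sum_{s,b}o_{s,b}-q^{-S}/8$. Only the unit with $(s-1)h+b=p_4$ can be nonzero. By (9), each point with label $y$ satisfies

$$y\,f(\mathbf x(\mathbf p))\ge q^{-S}/8.\tag{10}$$

Each layer uses at most $\max\{4q+4,\,3q+10\}\le8q\le w/2$ units. The construction needs $s_0+D+S+2\le L-1$ layers, since $L\ge160$. The remaining layers carry the sum, and unused weights are zero. ∎

### C. Proof of Lemma 2

*Step 1: The substitution.* Let $t_i$ be an affine minorant of the convex function $z_i(\boldsymbol\xi)$ with $t_i(\mathbf 0)=z_i(\mathbf 0)$. Fix $Z\ge\max_i\max_{\Omega}z_i(\boldsymbol\xi)$.

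Let $Q$ be the set of solutions $(\boldsymbol\xi,\mathbf z)$ of (4) with $\boldsymbol\xi\in\Omega$ and all $z_i\le Z$. On $Q$ we have $z_i\ge z_i(\boldsymbol\xi)\ge t_i(\boldsymbol\xi)$. The set $Q$ is compact and convex, and it contains $(\boldsymbol\xi,\mathbf z(\boldsymbol\xi))$ for all $\boldsymbol\xi\in\Omega$. Put

$$\nu_i=\max_{(\boldsymbol\xi,\mathbf z)\in Q}\big(z_i-t_i(\boldsymbol\xi)\big).$$

Let $Q'$ be the convex set of $(\boldsymbol\xi,\boldsymbol\zeta)\in\Omega\times[0,1]^U$ that (5) maps into $Q$. Every point of $Q$ is the image of a point of $Q'$.

Define $\zeta_i(\boldsymbol\xi)=(z_i(\boldsymbol\xi)-t_i(\boldsymbol\xi))/\nu_i$, or $\zeta_i(\boldsymbol\xi)=0$ if $\nu_i=0$. These functions are convex, vanish at $\mathbf 0$, and take values in $[0,1]$ on $\Omega$. We have $(\boldsymbol\xi,\boldsymbol\zeta(\boldsymbol\xi))\in Q'$ for $\boldsymbol\xi\in\Omega$, which proves the first claim.

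*Step 2: A segment in each hidden direction.* Let $\lambda=1/(m+1)$ and fix $i\in[U]$. We show that the slice of $Q'$ at $\boldsymbol\xi=\mathbf 0$ contains a segment of length $\lambda$ parallel to the $\zeta_i$ axis. This is immediate if $\nu_i=0$.

Otherwise, take $(\boldsymbol\xi,\boldsymbol\zeta)\in Q'$ with $\zeta_i=1$. Since $-\boldsymbol\xi/m\in\Omega$,

$$(\mathbf 0,\bar{\boldsymbol\zeta}):=\lambda(\boldsymbol\xi,\boldsymbol\zeta)+(1-\lambda)\big(-\boldsymbol\xi/m,\ \boldsymbol\zeta(-\boldsymbol\xi/m)\big)\in Q',\qquad\bar\zeta_i\ge\lambda.$$

Replace $\bar\zeta_j$ by $0$ for all $j<i$, and replace $\bar\zeta_i$ by any $s\in[0,\lambda]$. No coordinate increases, so the upper bounds still hold. The inequalities (4) also hold:

- The variables $z_j$ with $j<i$ now equal the true activations $z_j(\mathbf 0)$, so their inequalities hold with equality.
- Inequality $i$ reads $z_i(\mathbf 0)+\nu_is\ge z_i(\mathbf 0)$.
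- In each later inequality, including the last one, the left side is unchanged. The right side has not increased, by monotonicity.

This gives the required segment.

*Step 3: A ball.* Averaging the $U$ segments shows that the slice contains a cube of side $\lambda/U$. With $\beta=1/(4mU)\le\lambda/(2U)$, there is thus a point $\boldsymbol\zeta^*$ such that

$$\{\mathbf 0\}\times(\boldsymbol\zeta^*+[-\beta,\beta]^U)\subseteq Q'.\tag{11}$$

Let $\|\boldsymbol\xi\|\le\beta/(4m)$ and $\mathbf e\in[-\beta/4,\beta/4]^U$. Then $2\boldsymbol\xi\in(\beta/2)\Omega$, so convexity gives $0\le\zeta_i(2\boldsymbol\xi)\le\beta/2$ for all $i$. Now

$$\big(\boldsymbol\xi,\ \boldsymbol\zeta^*/2+\mathbf e\big)=\tfrac12\big(2\boldsymbol\xi,\ \boldsymbol\zeta(2\boldsymbol\xi)\big)+\tfrac12\big(\mathbf 0,\ \boldsymbol\zeta^*+2\mathbf e-\boldsymbol\zeta(2\boldsymbol\xi)\big).$$

The first point on the right lies in $Q'$ by Step 1, and the second by (11). Hence $Q'$ contains the ball of radius $\beta/(4m)=1/(16m^2U)$ around $(\mathbf 0,\boldsymbol\zeta^*/2)$. ∎

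### D. Proof of Lemma 3

We use the following consequence of [16] and [17].

**Fact 2.** *The sets defined by a fixed first-order formula over $(\mathbb R,+,\cdot,<,\exp)$, as its real parameters vary, form a class of finite VC dimension.*

Choose a matrix $\mathbf F$ with two orthonormal rows, supported on the $p$ fixed coordinates, whose row space contains that of the linear part of $\Psi$. Then $\mathcal C=\{\boldsymbol\omega:\mathbf F\boldsymbol\omega\in E'\}$, where $E'$ is the preimage of $E$ under an affine map of the plane. Orthonormality gives

$$\operatorname{dist}(\boldsymbol\omega,\mathcal C)=\operatorname{dist}(\mathbf F\boldsymbol\omega,E').$$

Put $\gamma=\epsilon/4$. Fix a $\gamma$-net $\Gamma$ of the disc of radius $R$, with $|\Gamma|\le(3R/\gamma)^2$. Round the $2p$ relevant entries of $\mathbf F$ to a fixed grid, obtaining $\widehat{\mathbf F}$ with $\|\widehat{\mathbf F}-\mathbf F\|\le\gamma/R$. Define

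$$\Gamma'=\Gamma\cap(E'+\gamma B),\qquad\widehat{\mathcal C}=\{\boldsymbol\omega\in RB:\operatorname{dist}(\widehat{\mathbf F}\boldsymbol\omega,\Gamma')\le2\gamma\}.$$

If $\boldsymbol\omega\in\mathcal C\cap RB$, a net point within $\gamma$ of $\mathbf F\boldsymbol\omega$ belongs to $\Gamma'$, so $\boldsymbol\omega\in\widehat{\mathcal C}$. Conversely, $\boldsymbol\omega\in\widehat{\mathcal C}$ implies $\operatorname{dist}(\mathbf F\boldsymbol\omega,E')\le4\gamma=\epsilon$.

There are at most $(2pR/\epsilon)^{Cp}$ choices of $\widehat{\mathbf F}$. By Fact 2, the sets $E'+\gamma B$, over all affine maps and all $\gamma$, have a finite VC dimension $V$ that depends only on $\sigma$. The Sauer–Shelah lemma leaves at most $(|\Gamma|+1)^V$ choices of $\Gamma'$. Multiplying the two counts proves the lemma. ∎

### E. Proof of Theorem 2

Put $\epsilon=\eta/(40P^4)$. If $K_f\cap2B$ is empty, take $G=\varnothing$. Assume otherwise.

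*Step 1: Normalizing the input.* Let the columns of $\mathbf O\in\mathbb R^{d\times k}$ be an orthonormal basis of the span of $\mathbf a_1,\dots,\mathbf a_{U+1}$, and let $\boldsymbol\Pi=\mathbf O\mathbf O^T$. Then $k\le\min\{d,U+1\}$ and $f(\mathbf x)=f(\boldsymbol\Pi\mathbf x)$. The set $K=\boldsymbol\Pi(K_f\cap2B)$ is compact, convex, and contained in $K_f\cap2B$.

Let $m$ be the dimension of $K$. John's theorem [18], applied in the affine hull of $K$, gives

$$K=\mathbf x_0+\mathbf T\Omega,\qquad m^{-1}B\subseteq\Omega\subseteq B\subset\mathbb R^m,$$

with $\Omega$ compact and convex. If $K$ is a point, take $m=1$, $\mathbf T=\mathbf 0$ and $\Omega=[-1,1]$ instead. In both cases $m\le\min\{d,U+1\}$. Since $K\subseteq2B$, we have $\|\mathbf x_0\|\le2$ and $\|\mathbf T\|\le2m$.

*Step 2: Discretizing.* Apply Lemma 2 to the ICNN $g(\boldsymbol\xi)=f(\mathbf x_0+\mathbf T\boldsymbol\xi)$. Let $\mathcal C_1,\dots,\mathcal C_{U+1}$ be the solution sets of the individual inequalities in the variables $(\boldsymbol\xi,\boldsymbol\zeta)$.

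For $i\le U$, the set $\mathcal C_i$ is an affine preimage of the epigraph of $\sigma$. It involves only $\boldsymbol\xi$, $\zeta_i$, and the $\zeta_j$ with $j\in I_i$. The set $\mathcal C_{U+1}$ is an affine preimage of a half-plane. It involves $\boldsymbol\xi$ and the $\zeta_j$ with $j\in I_{U+1}$; we add $\zeta_U$ to this list so that it has at least two entries.

Each $\mathcal C_i$ thus involves between $2$ and $|I_i|+d+1$ coordinates, which are determined by the architecture and $m$. Let $\widehat{\mathcal C}_i$ be given by Lemma 3 with $R=P$. Note that $B\times[0,1]^U$ lies in the ball of radius $P$.

Next, round the entries of $\mathbf O,\mathbf T,\mathbf x_0$ to a fixed grid of spacing $(\epsilon/P)^C$, so that

$$\|\widehat{\mathbf O}\widehat{\mathbf O}^T-\boldsymbol\Pi\|\le\epsilon,\qquad\|\widehat{\mathbf T}-\mathbf T\|\le\epsilon,\qquad\|\hat{\mathbf x}_0-\mathbf x_0\|\le\epsilon.$$

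Define $G$ as the set of $\mathbf x\in2B$ for which some $(\boldsymbol\xi,\boldsymbol\zeta)\in(B\times[0,1]^U)\cap\bigcap_i\widehat{\mathcal C}_i$ satisfies

$$\|\widehat{\mathbf O}\widehat{\mathbf O}^T\mathbf x-\hat{\mathbf x}_0-\widehat{\mathbf T}\boldsymbol\xi\|\le4\epsilon.\tag{12}$$

The set $G$ is determined by $k$, $m$, the $d(k+m+1)\le3P$ rounded entries, and the sets $\widehat{\mathcal C}_i$. Each rounded entry has at most $(2P/\eta)^C$ possible values. Each $\widehat{\mathcal C}_i$ has at most $(2P/\eta)^{C(|I_i|+d+1)}$ possibilities. Altogether, at most $(2P/\eta)^{CP}$ sets $G$ arise.

*Step 3: The first inclusion.* Let $\mathbf x\in K_f\cap2B$. Then $\boldsymbol\Pi\mathbf x=\mathbf x_0+\mathbf T\boldsymbol\xi$ for some $\boldsymbol\xi\in\Omega$. Lemma 2 supplies $\boldsymbol\zeta\in[0,1]^U$ such that $(\boldsymbol\xi,\boldsymbol\zeta)$ lies in every $\mathcal C_i$, and hence in every $\widehat{\mathcal C}_i$. The left side of (12) is at most $2\epsilon+\epsilon+\epsilon$. Thus $\mathbf x\in G$.

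*Step 4: The second inclusion.* Let $\mathbf x\in G$, with witness $(\boldsymbol\xi,\boldsymbol\zeta)$. By (12),

$$\|\boldsymbol\Pi\mathbf x-\mathbf x_0-\mathbf T\boldsymbol\xi\|\le8\epsilon.$$

The witness is within $\epsilon$ of each $\mathcal C_i$. Apply Observation 1 with the ball from Lemma 2 and $\theta=16m^2U\epsilon\le1$. This produces an exact solution of (4) for $g$ whose input is $(1-\theta)\boldsymbol\xi$. Hence $g((1-\theta)\boldsymbol\xi)\le0$, and

$$\mathbf x'=\mathbf x_0+(1-\theta)\mathbf T\boldsymbol\xi+(\mathbf x-\boldsymbol\Pi\mathbf x)\in K_f.$$

Moreover, $\|\mathbf x-\mathbf x'\|\le8\epsilon+2m\theta\le40P^4\epsilon=\eta$. This proves (6).

Finally, suppose that $f$ classifies $(\mathbf x,y)$ with margin $\eta$, where $\mathbf x\in B$. By (6), $\mathbf x\in G$ if and only if $y=-1$. Distinct labelings therefore require distinct sets $G$, and $2^{\mathrm{cap}_\eta}\le|\mathcal G|$. ∎

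### F. Proof of Corollaries 1 and 2

For $G\in\mathcal G$, put $G^\circ=\{\mathbf x:\mathbf x+\eta B\subseteq G\}$. Suppose that $f$ and $G$ satisfy (6). Then

$$G^\circ\subseteq K_f,\qquad\{\mathbf x\in B:\mathbf x+\eta B\subseteq K_f\}\subseteq G^\circ.\tag{13}$$

The second inclusion is immediate from (6), as is the first when $K_f$ is empty. Otherwise, let $\mathbf x\notin K_f$. Moving $\mathbf x$ a distance $\eta$ directly away from its projection onto $K_f$ gives a point outside $K_f+\eta B$. Hence $\mathbf x\notin G^\circ$.

*Parts 1 and 2 of Corollary 1.* Consider the event

$$\mathcal E_G=\{y=+1,\ \mathbf x\in G\}\cup\{y=-1,\ \mathbf x\notin G^\circ\}.$$

By (6) and (13), every error of $f$ lies in $\mathcal E_G$, and no example in $\mathcal E_G$ is classified with margin $\eta$. Part 1 follows from Hoeffding's inequality and a union bound over $\mathcal G$. For part 2, an event of probability greater than $\epsilon$ is missed by all $n$ examples with probability at most $e^{-\epsilon n}$, and we again take a union bound.

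*Part 3 of Corollary 1.* Use Theorem 2, and define $G^\circ$, at accuracy $\eta'=\eta/(dn)$. On $B$, the predictions of $f$ and of the set $G$ differ only within $\Delta_G=B\cap(G\setminus G^\circ)$. By (6) and (13), every point of $\Delta_G$ is within $\eta'$ of the boundary of $K_f$.

The signed distance to this boundary has convex sublevel sets. By monotonicity of surface area for convex bodies, the part of a convex boundary inside a ball has area at most that of the ball's surface. The coarea formula then shows that $\Delta_G$ occupies at most a fraction $2d\eta'/\eta=2/n$ of any ball of radius $\eta$. Conditioning on $\bar{\mathbf x}$ gives $\Pr(\Delta_G)\le2/n$.

Apply Hoeffding's inequality to the error events of all $G\in\mathcal G$ and to all the sets $\Delta_G$. With probability at least $1-\delta$, all their empirical frequencies are within

$$\epsilon=\sqrt{(H_{\eta'}+\log(4/\delta))/(2n)}$$

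of their probabilities. Then $|\mathrm{err}(f)-\widehat{\mathrm{err}}_0(f)|\le2\epsilon+4/n$, which gives the claim since $d\le P$.

*Corollary 2.* The function $(\mathbf x,s)\mapsto f(\mathbf x)-s$ is an ICNN with at most $2P$ parameters, and its zero sublevel set is the epigraph of $f$. Apply Theorem 2 to these networks with $\eta=\epsilon/5$.

Suppose that $f$ and $f'$ are bounded by $1$ on $2B$ and receive the same set $G$. For $\mathbf x\in B$, the point $(\mathbf x,f(\mathbf x))$ has norm at most $2$ and so lies in $G$. It is therefore within $\eta$ of the epigraph of $f'$. Being convex and bounded by $1$ on $2B$, the function $f'$ is $4$-Lipschitz on $\frac32B$. Hence $f'(\mathbf x)\le f(\mathbf x)+5\eta$. By symmetry, $|f-f'|\le\epsilon$ on $B$, so one representative for each $G$ forms a cover. ∎

### G. Proof of Theorem 3

*Step 1: The upper bound.* For $\eta\le P^{-C_0}$, we have $\log(2P/\eta)=O(\log(1/\eta))$. The upper bound follows from Theorem 2, Fact 1, and $\mathrm{cap}_\eta\le\mathrm{cap}_0$.

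*Step 2: The lower bound.* We bound the Lipschitz constant on $\mathbb R^d$ of the network in Appendix B. Carrying a quantity, or forming the convex combination in (2), does not increase a Lipschitz bound. A fold multiplies it by at most $q^3$, since each sum in (3) has at most $q$ terms.

The initial encodings are $5$-Lipschitz. Since $q^{s_0}\le qM$, all the $\pi_{k,j}$ and $\chi_j$ have Lipschitz constant at most

$$\Lambda_0=5(qM)^3\max_km_k^2\le P^C.$$

By (8), the encoding of $r_0$ has constant at most $\Lambda_1=qD(J+2)\Lambda_0\le P^C$. The encoding of $r_s$ then has constant at most $q^{3s}\Lambda_1$, and each $o_{s,b}$ at most $2q^{3S}\Lambda_1$. Hence $f$ is $2Shq^{3S}\Lambda_1$-Lipschitz.

By (10), there is an absolute constant $C_1$ such that all points are classified with margin $\eta$ whenever $\eta\le q^{-4S}P^{-C_1}$. Take $C_0\ge\max\{8,2C_1\}$ and

$$S=\min\Big\{D,\ \Big\lfloor\frac{\log(1/\eta)}{8h}\Big\rfloor\Big\}\ge1.$$

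Then both $q^{-4S}$ and $P^{-C_1}$ are at least $\sqrt\eta$, so the margin condition holds. The number of points is

$$JqD\cdot Sh\ge cP\min\{L\log w,\ \log(1/\eta)\}.$$

*Step 3: Signed weights.* Let $d\le w$, and use the construction with $J=q$ and $S=D$. It has at least $cPL\log w$ points. Replace each use of a quantity $\pi_{k,j}$ by

$$\tilde\pi_{k,j}=-2\big[-\pi_{k,j}-\tfrac14\big]_+,$$

which signed weights permit. This takes one more layer and at most $2q+1$ more units per layer, so the network still fits the architecture.

Suppose that $\|\mathbf x-\mathbf x(\mathbf p)\|\le1/(4\Lambda_0)$. Then $\tilde\pi_{k,j}(\mathbf x)=0$ if $p_k=j$, and $\tilde\pi_{k,j}(\mathbf x)\le-1$ otherwise. Steps 3–5 of Appendix B use the input only through these two properties. Hence (10) holds throughout this ball. Enlarging $C_0$ so that $P^{-C_0}\le1/(4\Lambda_0)$ completes the proof. ∎
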